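# Real-time variance estimation for functional stochastic regression models: the trade-off between memory and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional variance at a given curve in one pass over the data, in a functional regression model whose errors are martingale differences with bounded conditional fourth moments. The regression and variance operators are Hölder of known orders $\alpha$ and $\beta$. The covariate has a known support and satisfies conditional small ball bounds of order $h^\nu$. We construct a randomized recursive estimator that retains $O(\log^2 n)$ bits about the past and has mean square error $O(n^{-2\beta/(2\beta+\nu)}+n^{-4\alpha/(2\alpha+\nu)}\log n)$. This improves the rate of Aboubacar and Chaouch. For $\alpha\le1$, the rate is optimal, up to logarithms, among all estimators with polylogarithmic memory. If moreover the design is exogenous and its conditional laws are bounded below, we determine the minimax risk up to logarithms for every memory size $m\ge C\log^2 n$.

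**Keywords:** conditional variance; functional data; martingale differences; recursive estimation; memory constraints; minimax rates.

**Mathematics Subject Classification:** 62G05; 62G08; 62G20; 62C20; 62L12.

## 1. Introduction

Nonparametric regression of a scalar response on a curve is now well understood; see Ferraty and Vieu [1], and Laïb and Louani [2] for ergodic data. The conditional variance is more delicate, because fluctuations of the unknown mean can be mistaken for noise.

Let $(X_i,Y_i)_{i\ge1}$ take values in $\mathcal E\times\mathbb R$, where $\mathcal E$ is separable for a semi-metric $d$ satisfying the triangle inequality. We consider the model
$$Y_i=r(X_i)+\sigma(X_i)\varepsilon_i,\tag{1}$$
$$\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=1,\tag{2}$$
where $\mathcal G_{i-1}$ is generated by the first $i-1$ pairs and $X_i$. The target is $\sigma^2(x)$ at a fixed $x\in\mathcal E$. Let $\alpha$ and $\beta$ be the Hölder orders of $r$ and $\sigma^2$, and let small balls of radius $h$ have probability of order $h^\nu$.

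When $r$ is known, the optimal mean square error has order $n^{-2\beta/(2\beta+\nu)}$. For unknown $r$ and a real covariate, smoothing squared residuals adds a term $n^{-4\alpha/(2\alpha+1)}$ (Hall and Carroll [3]). Functional versions of that method are studied in [4–6]. Wang et al. [7] showed that the optimal additional term is $n^{-4\alpha}$ for an equispaced design. Shen et al. [8] showed that it is $n^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ for an i.i.d. design. Constant variance in several dimensions was treated recently in [9,10]. All these works allow the whole sample to be stored.

Recursive variance estimation goes back to Stadtmüller and Tsybakov [11]. In model (1)–(2), Aboubacar and Chaouch [12, Theorem 3.2 and display (47)] obtained for a Robbins–Monro estimator the rate
$$n^{-\min\{4\alpha-3\nu/2,\;2\beta\}/(2\beta+\nu)}.\tag{3}$$
This tends to zero only if $\alpha>3\nu/8$. Moreover, their update evaluates the regression estimator at the incoming curve, so an estimate of the whole operator $r$ near $x$ must be kept in memory.

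Our purpose is to find how accurate a real-time estimator can be with a given memory. The assumptions are stated in Section 3.

- With $O(\log^2n)$ bits we attain $n^{-2\beta/(2\beta+\nu)}+n^{-4\alpha/(2\alpha+\nu)}\log n$, even when covariates depend on past responses.
- For $\alpha\le1$ we prove a lower bound for every one-pass estimator with $m$ bits. It shows that the Hall–Carroll exponent, which is not minimax in [7,8], is minimax when $C\log^2n\le m=n^{o(1)}$.
- For exogenous designs with conditional laws bounded below, we attain this lower bound up to logarithms for all $m\ge C\log^2n$.

To our knowledge, no such trade-off has been established for variance estimation. Memory requirements have been studied for estimating a whole regression function [13] and for testing uniformity of a discrete distribution [14,15]. The two branches of our trade-off have analogues among the upper bounds in [14,15].

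Several ingredients are borrowed. Comparing responses within small cells is classical; see [16]. Sampling the terms of a telescoping sum is the idea of multilevel Monte Carlo [17], and randomized approximation of quadratic statistics of a stream goes back to [18]. The lower bound uses a random mean that imitates variance, as in [7], and weights whose squares sum to one, as in [9]. It combines these with the chain rule argument of [14] and with strong data processing inequalities, used for communication constraints in [19].

Section 2 defines the estimators. Section 3 gives the assumptions and results, which are proved in Section 4. Technical lemmas are collected in the Appendix.

## 2. Real-time estimation of the conditional variance with limited memory

An *$m$-bit estimator* has states $S_i\in\{0,1\}^m$, with $S_0$ fixed, and takes the form
$$S_i=\Phi_i(S_{i-1},X_i,Y_i,U),\quad 1\le i\le n,\qquad \widehat\sigma_n^2(x)=\Phi(S_n,U).\tag{4}$$
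Here $U$ is a random seed independent of the data. The measurable maps $\Phi_i,\Phi$ may depend on $n$, on $(\mathcal E,d,x)$ and on the constants in the assumptions. Thus only information about the data is charged, and a description of the known space $\mathcal E$ is free.

We take $n$ to be a power of two; otherwise we use the first $2^{\lfloor\log_2n\rfloor}$ observations. Write $\mathcal B(z,u)$ for a closed ball. Given $0<\delta\le h\le1/4$, put $B=\mathcal B(x,h)$ and $\delta_\ell=2^{-\ell}h$. Let $L$ be the first integer $\ell\ge0$ with $\delta_\ell\le\delta$.

Lemma A.1 provides successively finer partitions $\mathcal P_0=\{B\},\mathcal P_1,\dots,\mathcal P_L$ of $B$ such that:

- $\mathcal P_\ell$ has $K_\ell\le C2^{\ell\nu}$ cells;
- each cell of $\mathcal P_\ell$ lies within distance $2\delta_\ell$ of a point of $B$, called its centre;
- each cell of $\mathcal P_{\ell-1}$ contains at most $C$ cells of $\mathcal P_\ell$.

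For $A\subset B$ and a set of times $I$, let
$$J(A,I)=\{i\in I:X_i\in A\},\qquad \operatorname{ss}(A,I)=\sum_{i\in J(A,I)}\big(Y_i-\bar Y_{J(A,I)}\big)^2,$$
where $\bar Y_J$ is the mean over $J$ and an empty sum is zero. This quantity is computed from three running sums, those of $1$, $Y_i$ and $Y_i^2$.

Let $N$ be the number of $i\le n$ with $X_i\in B$, and set
$$W=\sum_{A\in\mathcal P_L}\operatorname{ss}(A,[1,n]),\qquad D=N-\#\{\text{visited cells of }\mathcal P_L\}.\tag{5}$$
The pooled variance $W/D$ needs registers for every visited cell. We now approximate it while following only a few cells at a time.

Assume that
$$n^{-1/\nu}\le\delta\le\min\{h,\,n^{-1/(2\alpha+\nu)}\}.\tag{6}$$
Let $\tau_\ell$ be the largest power of two not exceeding $\min\{n,\delta_\ell^{-(2\alpha+\nu)}\}$. Let $\mathcal T_\ell$ be the partition of $[1,n]$ into consecutive blocks of length $\tau_\ell$. The blocks grow as the cells shrink, the ratios $\tau_\ell/\tau_{\ell-1}$ are bounded, and $\tau_L=n$.

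Put $W_\ell=\sum_{A\in\mathcal P_\ell}\sum_{I\in\mathcal T_\ell}\operatorname{ss}(A,I)$. Since $W_L=W$, telescoping gives
$$W=W_0+\sum_{\ell=1}^L\sum_{I\in\mathcal T_\ell}\sum_{A\in\mathcal P_{\ell-1}}\Delta_\ell(A,I),\tag{7}$$
where
$$\Delta_\ell(A,I)=\sum_{A'\in\mathcal P_\ell,\,A'\subset A}\operatorname{ss}(A',I)-\sum_{I'\in\mathcal T_{\ell-1},\,I'\subset I}\operatorname{ss}(A,I').\tag{8}$$
The term (8) compares two ways of cutting the same box $A\times I$, in space and in time. The individual squared responses cancel. What remains is small enough for the sum over $A$ in (7) to be estimated by sampling.

**Algorithm 1** (parameters $h,\delta$ satisfying (6), and an integer $1\le M\le n$; all draws are independent).

1. Draw $A_1,\dots,A_M$ uniformly from $\mathcal P_L$. During the pass, record whether each is visited, and compute $N$ and $W_0$.
2. For each $1\le\ell\le L$, at the start of each block $I\in\mathcal T_\ell$, draw $A_{\ell,I,1},\dots,A_{\ell,I,M}$ uniformly from $\mathcal P_{\ell-1}$. Compute (8) for these cells. At the end of the block, add their contributions to the sum below and erase their registers.
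3. Form
$$\widehat W=W_0+\sum_{\ell=1}^L\frac{K_{\ell-1}}M\sum_{I\in\mathcal T_\ell}\sum_{j=1}^M\Delta_\ell(A_{\ell,I,j},I),\qquad \widehat D=N-\frac{K_L}M\sum_{j=1}^M\mathbf 1\{A_j\text{ is visited}\}.$$
4. Return the projection of $\widehat W/\widehat D$ on $[0,\Lambda]$, with $\Lambda$ as in (H3) below. Return $0$ if $\widehat D\le0$.

When $n\delta^\nu<1$ we use instead the *direct version*. It lists the visited cells of $\mathcal P_L$ with their three sums, and returns the projection of $W/D$ on $[0,\Lambda]$. It returns $0$ if $D=0$ or if $N$ exceeds $C_1nh^\nu$, with $C_1$ from Lemma A.2.

In both versions, each response with $X_i\in B$ and each completed sum $\operatorname{ss}$ is rounded to the nearest multiple of $n^{-5}$. The output is $0$ if such a response exceeds $n$ in absolute value.

## 3. Assumptions and asymptotic results

Let $\mathcal F_i$ be generated by the first $i$ pairs. Fix $\alpha,\beta,\nu,c_0,C_0>0$, $\Lambda\ge3$, $\kappa\in(0,1]$, an integer $p\ge1$, and a probability measure $\mu$ on $\mathcal E$. The following conditions are required for all $i$, all $z,z'\in\mathcal B(x,1)$ and all $0<u\le1$.

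- **(H0)** Relations (1)–(2) hold, and $\mathbb E(\varepsilon_i^4\mid\mathcal G_{i-1})\le\Lambda$.
- **(H1)** $c_0u^\nu\le\mu(\mathcal B(z,u))\le C_0u^\nu$.
- **(H2)** (i) $\mathbb P(X_{i+p}\in\mathcal B(z,u)\mid\mathcal F_i)\le\kappa^{-1}\mu(\mathcal B(z,u))$. (ii) $\mathbb P(X_{i+p}\in\mathcal B(x,u)\mid\mathcal F_i)\ge\kappa\,\mu(\mathcal B(x,u))$.
- **(H3)** $|r(z)|\le\Lambda$, $\sigma^2(z)\le\Lambda$, $|r(z)-r(z')|\le\Lambda d(z,z')^\alpha$ and $|\sigma^2(z)-\sigma^2(x)|\le\Lambda d(z,x)^\beta$.

The next condition is not needed for Theorem 3.1.

- **(H4)** (i) The design is exogenous: (H0) remains true when $\mathcal G_{i-1}$ is enlarged by the whole sequence $(X_j)$. (ii) $\mathbb P(X_{i+p}\in A\mid\mathcal F_i)\ge\kappa\mu(A)$ for every Borel set $A\subset\mathcal B(x,1)$.

*Comments on assumptions.* One may think of $\mu$ as the marginal law of the covariate and of $\mathcal E$ as its support. The estimators use $\mathcal E$ but not $\mu$. Condition (H1) describes the fractal case $\phi(h)=\phi_0h^\nu$ in which (3) is stated. It holds for bi-Lipschitz images of the uniform law on a cube. It also holds for the curves $\sum_j2^{-j/\nu}\omega_jf_j$, with independent symmetric signs $\omega_j$ and orthonormal $f_j$, where cells can be read off from the leading coefficients.

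With $p=1$, (H2)(i) corresponds to the bound on conditional small ball probabilities in [12]. Larger $p$ allows covariates built from lagged responses. Condition (H2)(ii) is not listed in [12], although the contraction step (30) there relies on a lower bound of this kind. We use it only to ensure that $B$ is visited often enough.

Our Hölder condition on $r$ is the usual two-point one, whereas [12] writes it with one point fixed at $x$; see Remark 1. We need no stationarity, no Markov-type condition and no moments beyond the fourth.

Below, $c$, $C$, $C_*$ and the meaning of "large $n$" depend only on the constants fixed above.

**Theorem 3.1.** *Assume (H0)–(H3). Run Algorithm 1 with $M=1$, $h=n^{-1/(2\beta+\nu)}$ and $\delta=\min\{h,n^{-1/(2\alpha+\nu)}\}$. For large $n$, it uses at most $C_*\log^2n$ bits and*
$$\mathbb E\big[\widehat\sigma_n^2(x)-\sigma^2(x)\big]^2\le C\Big\{n^{-\frac{2\beta}{2\beta+\nu}}+n^{-\frac{4\alpha}{2\alpha+\nu}}\log n\Big\}.\tag{9}$$

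**Remark 1.** The horizon need not be known. Restart the algorithm on each interval $(2^j,2^{j+1}]$ and report the last completed output; this changes only the constants.

If $r$ satisfies only the one-point condition of [12], Steps 2 and 3 of the proof still apply to the direct version with $\delta=h$. With $\gamma=\min(2\alpha,\beta)$ and $h=n^{-1/(2\gamma+\nu)}$ they give $O(n^{-2\gamma/(2\gamma+\nu)})$, which is also never slower than (3).

To describe larger memories, define
$$\rho_1=n^{-\frac{2\beta}{2\beta+\nu}},\qquad \rho_2=n^{-\frac{8\alpha\beta}{4\alpha\beta+2\alpha\nu+\beta\nu}},\qquad \rho_3(m)=\min\Big\{(n^2m)^{-\frac{2\alpha}{2\alpha+\nu}},\ (nm)^{-\frac{4\alpha}{4\alpha+\nu}}\Big\},$$
and $\Psi(n,m)=\rho_1+\rho_2+\rho_3(m)$.

**Theorem 3.2.** *For large $n$ and every $m\ge C_*\log^2n$, there is an $m$-bit estimator such that, under (H0)–(H4),*
$$\mathbb E\big[\widehat\sigma_n^2(x)-\sigma^2(x)\big]^2\le C\,\Psi(n,m/\log^2n).$$

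**Theorem 3.3.** *Assume (H1) and $\alpha\le1$. Let the $X_i$ be i.i.d. with known law $\mu$, and let the $\varepsilon_i$ be i.i.d. standard normal and independent of the design. For large $n$, every $m\ge1$ and every $m$-bit estimator,*
$$\sup_{(r,\sigma)\text{ satisfying (H3)}}\mathbb E\big[\widehat\sigma_n^2(x)-\sigma^2(x)\big]^2\ge c\Big\{\rho_1+\frac{\rho_2+\rho_3(m)}{\log^2n}\Big\}.$$

Let $\mathcal R(n,m)$ be the minimax mean square error of $m$-bit estimators over the laws satisfying (H0)–(H3). Let $\mathcal R^{\rm ex}(n,m)$ be the same quantity under (H0)–(H4).

**Corollary 3.3.1.** *Assume (H1) and $\alpha\le1$. Let $n$ be large and $m\ge C_*\log^2n$.*

*(i) If $m=n^{o(1)}$, then $\mathcal R(n,m)=n^{-\min\{2\beta/(2\beta+\nu),\,4\alpha/(2\alpha+\nu)\}+o(1)}$. If $m$ is polylogarithmic, (9) is optimal up to a power of $\log n$.*

*(ii) We have $c\,\Psi(n,m)/\log^2n\le\mathcal R^{\rm ex}(n,m)\le C\,\Psi(n,m)\log^2n$.*

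*(iii) Put $\alpha_1=\beta\nu/(2\beta+2\nu)$, $\alpha_2=\beta\nu/(4\beta+2\nu)$ and*
$$\theta=\begin{cases}0,&\alpha\ge\alpha_1,\\[2pt] \dfrac{\beta\nu-2\alpha(\beta+\nu)}{\alpha(2\beta+\nu)},&\alpha_2\le\alpha<\alpha_1,\\[8pt] \dfrac{4\alpha\beta-2\alpha\nu+\beta\nu}{4\alpha\beta+2\alpha\nu+\beta\nu},&\alpha<\alpha_2.\end{cases}$$
*If $m\ge C_*n^\theta\log^2n$, then $\mathcal R^{\rm ex}(n,m)\le C(\rho_1+\rho_2)$. If $m\le n^{\theta'}$ for a fixed $\theta'<\theta$, then $\mathcal R^{\rm ex}(n,m)/(\rho_1+\rho_2)$ grows at least as a positive power of $n$.*

*Discussion of the results.* The exponent in (3) is at most $4\alpha/(4\alpha+\nu)$, which is smaller than $4\alpha/(2\alpha+\nu)$. Hence (9) is never slower than (3), and it is faster by a power of $n$ whenever (3) misses the known-mean rate $\rho_1$. The restriction $\alpha>3\nu/8$ disappears. The rate $\rho_1$ is reached when $\alpha>\alpha_1$, in place of $\alpha\ge(3\nu+4\beta)/8$. For example, when $\alpha=\beta=1$, Theorem 3.1 gives $\rho_1$ for every $\nu$, while (3) gives no convergence for $\nu\ge3$.

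For $\nu=1$, $\rho_1+\rho_2$ is the unrestricted minimax rate of [8]. Part (iii) identifies the exponent of the memory needed to reach it. The term $\rho_3$ starts from the Hall–Carroll rate at $m=1$. It changes branch at $m=n^{4\alpha/\nu}$, where it equals the fixed-design rate $n^{-4\alpha/\nu}$.

Without (H4), we do not determine the trade-off for polynomially large memory. We also do not address adaptation to $\alpha,\beta,\nu$, or the exact powers of $\log n$.

## 4. Proof of main results

Write $v=\sigma^2(x)$, $e_i=\sigma(X_i)\varepsilon_i$, $\bar N=nh^\nu$ and $k=n\delta^\nu$. For a set of times $J$, put $R(J)=(\sum_{i\in J}e_i)^2/|J|$, with $R(\emptyset)=0$. Let $\lambda_n=1$ when (H4) is assumed, and $\lambda_n=\log n$ otherwise.

Suppose that $z\in B$, $A\subset B\cap\mathcal B(z,2\delta_\ell)$ and $J=J(A,I)$. Then
$$\operatorname{ss}(A,I)=\sum_{i\in J}(Y_i-r(z))^2-G,\qquad 0\le G\le C|J|\delta_\ell^{2\alpha}+2R(J).\tag{10}$$
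Indeed $G=|J|(\bar Y_J-r(z))^2$, and (H3) applies.

**Proof of Theorem 3.1.** For later use, we allow any $M\le n$ and any $h,\delta$ satisfying (6) and $h^{2\alpha}\log^2n\le1$.

*Memory and rounding.* By (6), $L\le C\log n$ and $\sum_\ell K_\ell\le Cn$. At any time the algorithm follows $(L+1)M$ cells, each with a bounded number of registers. After scaling, every register holds an integer bounded by a fixed power of $n$. Hence $CM\log^2n$ bits suffice.

By (H0) and (H3), the probability that some response with $X_i\in B$ exceeds $n$ in absolute value is at most $Cn^{-3}$. Otherwise, since $\operatorname{ss}$ is the squared norm of an orthogonal projection of the responses, rounding changes it by at most $3|J|n^{-4}$. Rounding therefore changes $\widehat W$ by at most $3n^{-3}(1+2\sum_\ell K_\ell)\le Cn^{-2}$. In Steps 1 and 2 we use exact arithmetic.

*Step 1: the sampling error.* Let $A\in\mathcal P_{\ell-1}$ and $I\in\mathcal T_\ell$. The two sums in (8) correspond to two partitions of $J(A,I)$, each with a bounded number of pieces. Apply (10) to every piece, with $z$ the centre of $A$. The sums of $(Y_i-r(z))^2$ cancel, so
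$$|\Delta_\ell(A,I)|\le C\,|J(A,I)|\,\delta_\ell^{2\alpha}+2\sum_{\text{pieces }J'}R(J').$$
Lemmas A.2(i) and A.3, together with $\tau_\ell\delta_\ell^{2\alpha+\nu}\le1$, give $\mathbb E\Delta_\ell(A,I)^2\le C\lambda_n$.

Given the data, $\widehat W$ has mean $W$ by (7). Since the draws are independent, its conditional variance is at most
$$\frac1M\sum_{\ell=1}^L K_{\ell-1}\sum_{I\in\mathcal T_\ell}\sum_{A\in\mathcal P_{\ell-1}}\Delta_\ell(A,I)^2.$$
We have $K_{\ell-1}\le C\bar N/(n\delta_\ell^\nu)$ and $|\mathcal T_\ell|\le1+2n\delta_\ell^{2\alpha+\nu}$. Therefore
$$\mathbb E(\widehat W-W)^2\le\frac{C\lambda_n\bar N^2}{M}\sum_{\ell=1}^L\Big\{\frac1{(n\delta_\ell^\nu)^2}+\frac{\delta_\ell^{2\alpha-\nu}}n\Big\}.$$

The first terms sum to at most $C/k^2$. If $2\alpha<\nu$, the second terms sum to at most $C\delta^{2\alpha}/k\le C/k^2$, because $k\delta^{2\alpha}\le1$ by (6). If $2\alpha\ge\nu$, they sum to at most $Lh^{2\alpha}/\bar N\le C/(\lambda_n\bar N)$.

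Similarly, $\widehat D$ has conditional mean $D$ and conditional variance at most $K_L^2/M\le C\bar N^2/(Mk^2)$. We obtain
$$\mathbb E(\widehat W-W)^2+\mathbb E(\widehat D-D)^2\le C\bar N^2\Big\{\frac1{\bar N}+\frac{\lambda_n}{Mk^2}\Big\}.\tag{11}$$

*Step 2: the pooled statistic.* For $X_i\in B$, let $u_i=r(X_i)-r(z)$, where $z$ is the centre of the cell of $\mathcal P_L$ containing $X_i$. Then $u_i$ is $\mathcal G_{i-1}$-measurable and $|u_i|\le C\delta^\alpha$. By (10),
$$W-vD=\sum_{X_i\in B}\{e_i^2-\sigma^2(X_i)+2u_ie_i\}+\sum_{X_i\in B}\{\sigma^2(X_i)-v+u_i^2\}-\sum_{A\in\mathcal P_L}G_A+v(N-D).$$

The first sum is a martingale, with second moment at most $C\,\mathbb EN$. The second is at most $CN(h^\beta+\delta^{2\alpha})$ in absolute value. By Minkowski's inequality and Lemma A.3, the third has $L^2$ norm at most $C\|N\|_2\delta^{2\alpha}+CK_L\sqrt{\log n}$. Finally, $0\le N-D\le K_L\le C\bar N/k$. As $\mathbb EN^2\le C\bar N^2$ by Lemma A.2(i),
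$$\mathbb E(W-vD)^2\le C\bar N^2\Big\{h^{2\beta}+\delta^{4\alpha}+\frac1{\bar N}+\frac{\log n}{k^2}\Big\}.\tag{12}$$

*Step 3: the ratio.* Suppose that $k\ge k_0$ or that (H4) holds. Lemma A.2(iii) gives $D_*=c\bar N$ with $\mathbb P(D<D_*)\le C/\bar N$. By Chebyshev's inequality,
$$\mathbb P(\widehat D<D_*/2)\le C/\bar N+4D_*^{-2}\,\mathbb E(\widehat D-D)^2.$$
On the complementary event, $|\widehat W/\widehat D-v|\le2|\widehat W-v\widehat D|/D_*$. Projection on $[0,\Lambda]$ does not increase the error, and it bounds the error by $\Lambda$. Including the rounding effects,
$$\mathbb E[\widehat\sigma_n^2(x)-v]^2\le\frac C{\bar N}+\frac C{\bar N^2}\Big\{\mathbb E(W-vD)^2+\mathbb E(\widehat W-W)^2+\mathbb E(\widehat D-D)^2\Big\}.\tag{13}$$

For the parameters of the theorem, $k=\min\{\bar N,n^{2\alpha/(2\alpha+\nu)}\}\to\infty$ and $h^{2\beta}=1/\bar N=\rho_1$. Inserting (11) and (12) in (13) proves (9). ∎

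**Proof of Theorem 3.2.** We first sharpen (12). Condition on the design. Let $\mathbf r$ and $\mathbf e$ be the vectors of the $r(X_i)$ and $e_i$ with $X_i\in B$. Then $W=\|\Pi(\mathbf r+\mathbf e)\|^2$, where $\Pi$ is the orthogonal projection that subtracts cell means. It satisfies $\sum_i\Pi_{ii}=\sum_{i,j}\Pi_{ij}^2=D$.

The cells with at least two observations contain at most $2D$ observations in total. Hence $\|\Pi\mathbf r\|^2\le CD\delta^{2\alpha}$. Now write
$$W-vD=\|\Pi\mathbf r\|^2+\sum_i\Pi_{ii}\{\sigma^2(X_i)-v\}+2\langle\Pi\mathbf r,\mathbf e\rangle+\sum_i\Pi_{ii}\{e_i^2-\sigma^2(X_i)\}+2\sum_ie_i\sum_{j<i}\Pi_{ij}e_j.$$
By (H4)(i), the last three terms are sums of martingale differences given the design, and each has conditional second moment at most $CD$. For the last one, apply orthogonality first in $i$ and then in $j$. Thus
$$\mathbb E\big[(W-vD)^2\mid X_1,\dots,X_n\big]\le C\{D^2(h^{2\beta}+\delta^{4\alpha})+D\}.\tag{14}$$

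Next, for $0<\eta<1$, set $h_\eta=\eta^{1/\beta}$, $\delta_\eta=\eta^{1/(2\alpha)}$, $N_\eta=nh_\eta^\nu$ and $k_\eta=n\delta_\eta^\nu$. Solving for $\eta$ shows that
$$\begin{aligned}\eta^2\ge\rho_1&\iff\eta^2N_\eta\ge1,\\ \eta^2\ge\rho_2&\iff\eta^2N_\eta k_\eta\ge1,\\ \eta^2\ge\rho_3(M)&\iff\eta^2M\max(k_\eta,k_\eta^2)\ge1.\end{aligned}\tag{15}$$
In each line, equality on one side corresponds to equality on the other.

Take $M=\min\{n,\lfloor m/(C_*\log^2n)\rfloor\}$ and $\eta^2=\max\{\rho_1,\rho_2,\rho_3(M)\}$. Since $\rho_3(n)\le\rho_2$, we have $\eta^2\le C\Psi(n,m/\log^2n)$. Also $n^{-1}\le\eta^2\le n^{-c}$. It remains to attain the risk $C\eta^2$.

*Case $k_\eta\ge1$.* Use Algorithm 1 with $h=h_\eta$ and $\delta=\min\{\delta_\eta,h,n^{-1/(2\alpha+\nu)}\}$. Condition (6) holds, and the memory is at most $m$ if $C_*$ is large enough. From (11), (13), (14) and $D\le N$, the risk is at most
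$$C\{h^{2\beta}+\delta^{4\alpha}+1/\bar N+1/(Mk^2)\}.$$
The first three terms are at most $\eta^2$. By (15), so is the fourth when $\delta=\delta_\eta$ or $\delta=h$. In the remaining case, $1/k=\delta^{2\alpha}\le\eta$.

*Case $k_\eta<1$.* Use the direct version with $\delta=\delta_\eta$ and with $h$ defined by $\bar N=1/(\eta^2k_\eta)$. By (15), $\bar N\le\min(N_\eta,M)$. Also $\bar N\ge1>k$, so $\delta\le h\le h_\eta$. Cell labels take $O(\log n)$ bits, and the memory is at most $C\bar N\log n\le m$.

By Lemma A.2, the event $\{N\le C_1\bar N,\ D\ge c\eta^{-2}\}$ fails with probability at most $Ce^{-c/\eta^2}\le C\eta^2$. This event depends only on the design. On it, (14) bounds the conditional mean square error of $W/D$ by $C\eta^2$. Rounding changes $W$ by at most $3n^{-3}$, outside an event of probability $Cn^{-3}$. The result follows. ∎

**Proof of Theorem 3.3.** We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathcal I$ for mutual information.

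*Step 1: reduction to testing.* Let $b(z)=\min\{1,(2-d(z,x)/h)_+\}$ and $0<a^2\le h^\beta$. Let $Q$ be the law with $r=0$ and $\sigma^2=1+a^2b^2$. It satisfies (H3), because $|\sigma^2(z)-\sigma^2(x)|\le a^2\mathbf 1\{d(z,x)>h\}$.

Let $P$ be a mixture of laws with $\sigma^2\equiv1$, giving weight at least $9/10$ to laws satisfying (H3). Suppose that
$$\mathrm{KL}(P_{S_n}\,\|\,Q_{S_n})\le1/2\quad\text{for every fixed value of }U.\tag{16}$$
Then the maximal risk is at least $a^4/40$. Otherwise, Markov's inequality would give $Q(F)\ge9/10$ and $P(F)\le2/10$ for $F=\{\widehat\sigma_n^2(x)\ge1+a^2/2\}$. This contradicts Pinsker's inequality, which gives $Q(F)-P(F)\le1/2$. From now on $U$ is fixed.

First take $h=n^{-1/(2\beta+\nu)}$ and $a^2=c_2h^\beta$, and let $P$ be the single law with $r=0$. The divergence between the full samples is at most $Cnh^\nu a^4=Cc_2^2$. For small $c_2$, this proves the bound $c\rho_1$.

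Now put $\eta^2=\max\{\rho_2,\rho_3(m)\}$. We may assume $\eta^2>\rho_1$. This forces $2\alpha\le\beta$, since otherwise both $\rho_2$ and $\rho_3(1)$ are at most $\rho_1$. Take
$$h=h_\eta,\qquad\delta=\delta_\eta\le h,\qquad a^2=c_3\eta/\log n,$$
with $c_3$ small. By (15),
$$\eta^2k\min\{\bar N,\ m\max(k,1)\}=1.\tag{17}$$

*Step 2: the mixture.* Let $\psi=(\psi_1,\dots,\psi_K)$ and $z_1,\dots,z_K$ be as in Lemma A.1(ii). Here $\log K\le C\log n$. Under $P$, draw $\xi\sim\mathcal N(0,\mathrm{Id}_K)$ and take $r=a\sum_j\xi_j\psi_j$.

With probability at least $9/10$, $\max_j|\xi_j|\le C\sqrt{\log n}$. On this event $|r|\le C\sqrt{c_3}$ and, since $\alpha\le1$,
$$|r(z)-r(z')|\le C\sqrt{c_3}\,\delta^\alpha\min\{1,d(z,z')/\delta\}\le C\sqrt{c_3}\,d(z,z')^\alpha.$$
So (H3) holds when $c_3$ is small.

Because $\sum_j\psi_j^2=b^2$, each single pair $Z_i=(X_i,Y_i)$ has the same law under $P$ and $Q$. Under $Q$ it is independent of $S_{i-1}$. Data processing and the chain rule give
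$$\mathrm{KL}(P_{S_i}\|Q_{S_i})\le\mathrm{KL}(P_{S_{i-1},Z_i}\|Q_{S_{i-1}}\otimes Q_{Z_i})=\mathrm{KL}(P_{S_{i-1}}\|Q_{S_{i-1}})+\mathcal I(S_{i-1};Z_i),\tag{18}$$
where information is computed under $P$. Fix $i$ and write $S=S_{i-1}$.

*Step 3: information about the next observation.* Let $V(z)=\{j:\psi_j(z)\ne0\}$ and $Y^z=r(z)+\varepsilon_i$. Since $X_i$ is independent of $(S,\xi,\varepsilon_i)$,
$$\mathcal I(S;Z_i)=\int\mathcal I(S;Y^z)\,\mu(dz).$$
Given $\xi_{V(z)}$, the variables $S$ and $Y^z$ are independent. Moreover, $\operatorname{Var}\mathbb E(Y^z\mid\xi_{V(z)})\le a^2\operatorname{Var}Y^z$. Lemma A.4 yields $\mathcal I(S;Y^z)\le a^2\mathcal I(S;\xi_{V(z)})$.

Put $\iota_j=\mathcal I(\xi_j;S,\xi_1,\dots,\xi_{j-1})$. The chain rule and the independence of the $\xi_j$ give $\sum_j\iota_j=\mathcal I(S;\xi)$, and $\mathcal I(S;\xi_V)\le\sum_{j\in V}\iota_j$ for every index set $V$. By (H1), $\mu\{z:j\in V(z)\}\le C\delta^\nu$. Hence
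$$\mathcal I(S;Z_i)\le Ca^2\delta^\nu\,\mathcal I(S;\xi).\tag{19}$$

*Step 4: information held in memory.* Let $\mathbf X,\mathbf Y$ be the first $i-1$ covariates and responses. As $\xi$ is independent of $\mathbf X$, we have $\mathcal I(S;\xi)\le\mathcal I(S;\xi\mid\mathbf X)$. Given $\mathbf X$, the pair $(\xi,\mathbf Y)$ is Gaussian, and
$$\operatorname{Cov}\big(\mathbb E(\xi\mid\mathbf X,\mathbf Y)\mid\mathbf X\big)=\mathrm{Id}-(\mathrm{Id}+a^2\Gamma)^{-1}\preceq a^2\Gamma,\qquad\Gamma=\sum_{t<i}\psi(X_t)\psi(X_t)^\top.$$

Let $N_j=\#\{t\le n:X_t\in\mathcal B(z_j,2\delta)\}$. By the Cauchy–Schwarz inequality, $w^\top\Gamma w\le\sum_jN_jw_j^2$ for all $w$. The $N_j$ are binomial with mean at most $Ck$, so
$$\mathbb E\max_jN_j\le\log\sum_j\mathbb Ee^{N_j}\le C(k+\log n).$$
Given $\mathbf X$, the state $S$ is a function of $\mathbf Y$ with entropy at most $m$. Applying Lemma A.4 conditionally on $\mathbf X$, we get
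$$\mathcal I(S;\xi)\le Ca^2m(k+\log n).\tag{20}$$
We also have a bound that does not involve $m$:
$$\mathcal I(S;\xi)\le\mathcal I(\mathbf Y;\xi\mid\mathbf X)=\tfrac12\mathbb E\log\det(\mathrm{Id}+a^2\Gamma)\le\tfrac12a^2\,\mathbb E\operatorname{tr}\Gamma\le Ca^2\bar N.\tag{21}$$

Sum (18) over $i$, and use (19)–(21) and then (17):
$$\mathrm{KL}(P_{S_n}\|Q_{S_n})\le Ca^4k\min\{\bar N,\ m(k+\log n)\}\le Cc_3^2.$$
Thus (16) holds for small $c_3$, and the maximal risk is at least $a^4/40\ge c\eta^2/\log^2n$. ∎

**Proof of Corollary 3.3.1.** The laws in Theorem 3.3 satisfy (H0)–(H4), so its lower bound applies to both minimax risks.

Both exponents of $m$ in $\rho_3$ lie in $(-1,0)$. Hence $\rho_3(m)\ge m^{-1}n^{-4\alpha/(2\alpha+\nu)}$ and $\rho_3(m/\log^2n)\le\rho_3(m)\log^2n$. With Theorems 3.1 and 3.2, these inequalities give (i) and (ii).

For (iii), let $\eta^2=\max(\rho_1,\rho_2)$. By (15), $\rho_3(M)\le\eta^2$ if and only if $M\ge M_*$, where $M_*=\{\eta^2\max(k_\eta,k_\eta^2)\}^{-1}$.

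If $\alpha\ge\alpha_2$, then $\eta^2=\rho_1$ and $k_\eta\ge1$, so $M_*=n^{\{\beta\nu-2\alpha(\beta+\nu)\}/\{\alpha(2\beta+\nu)\}}$. If $\alpha<\alpha_2$, then $\eta^2=\rho_2$ and $k_\eta<1$, so $M_*=N_\eta$. In both cases $\max(1,M_*)=n^\theta$.

Theorem 3.2 now gives the first assertion. If $m\le n^{\theta'}$ with $\theta'<\theta$, then $\rho_3(m)\ge\eta^2n^{c(\theta-\theta')}$, and Theorem 3.3 gives the second. ∎

## References

[1] Ferraty F, Vieu P. Nonparametric functional data analysis. New York: Springer; 2006.

[2] Laïb N, Louani D. Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. J Multivariate Anal. 2010;101:2266–2281.

[3] Hall P, Carroll RJ. Variance function estimation in regression: the effect of estimating the mean. J Roy Statist Soc Ser B. 1989;51:3–14.

[4] Lian H. Nonparametric estimation of variance function for functional data. arXiv:0812.2628; 2008.

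[5] Hu Y. Nonparametric estimation of variance function for functional data under mixing conditions. Comm Statist Theory Methods. 2013;42:1774–1786.

[6] Chaouch M. Volatility estimation in a nonlinear heteroscedastic functional regression model with martingale difference errors. J Multivariate Anal. 2019;170:129–148.

[7] Wang L, Brown LD, Cai TT, Levine M. Effect of mean on variance function estimation in nonparametric regression. Ann Statist. 2008;36:646–664.

[8] Shen Y, Gao C, Witten D, Han F. Optimal estimation of variance in nonparametric regression with random design. Ann Statist. 2020;48:3589–3618.

[9] Aronow PM, Lopatto P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170; 2026.

[10] Dobriban E, Mukherjee R, Robins JM, Wang Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783; 2026.

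[11] Stadtmüller U, Tsybakov AB. Nonparametric recursive variance estimation. Statistics. 1995;27:55–63.

[12] Aboubacar A, Chaouch M. Real-time estimation for functional stochastic regression models. J Stat Comput Simul. 2020. doi:10.1080/00949655.2020.1746786.

[13] Zhang T, Simon N. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. Ann Statist. 2022;50:2848–2871.

[14] Diakonikolas I, Gouleakis T, Kane DM, Rao S. Communication and memory efficient testing of discrete distributions. Conference on Learning Theory; 2019.

[15] Canonne CL, Yang JQ. Simpler distribution testing with little memory. Symposium on Simplicity in Algorithms; 2024.

[16] Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections. 2008;2:335–421.

[17] Giles MB. Multilevel Monte Carlo path simulation. Oper Res. 2008;56:607–617.

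[18] Alon N, Matias Y, Szegedy M. The space complexity of approximating the frequency moments. J Comput System Sci. 1999;58:137–147.

[19] Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. Symposium on Theory of Computing; 2016.

[20] Hall P, Heyde CC. Martingale limit theory and its application. New York: Academic Press; 1980.

[21] Erkip E, Cover TM. The efficiency of investment information. IEEE Trans Inform Theory. 1998;44:1026–1040.

[22] Bakry D, Gentil I, Ledoux M. Analysis and geometry of Markov diffusion operators. Cham: Springer; 2014.

## Appendix

**Lemma A.1.** *Assume (H1), and let $0<\delta\le h\le1/4$.*

*(i) Partitions with the properties listed in Section 2 exist.*

*(ii) Let $b(z)=\min\{1,(2-d(z,x)/h)_+\}$. There are $K\le C(h/\delta)^\nu$ points $z_j\in\mathcal B(x,2h)$, and functions $\psi_j$ vanishing outside $\mathcal B(z_j,2\delta)$, such that*
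$$\sum_j\psi_j^2=b^2,\qquad\sum_j|\psi_j|\le C,\qquad\sum_j|\psi_j(z)-\psi_j(z')|\le C\min\{1,d(z,z')/\delta\}.$$

*Proof.* Call a set $u$-separated if its pairwise distances exceed $u$. Let $z\in\mathcal B(x,1)$ and $u\le t\le1/2$. A $u$-separated subset of $\mathcal B(z,t)\cap\mathcal B(x,1)$ has at most $C(t/u)^\nu$ points. Indeed, the balls of radius $u/2$ around them are disjoint and lie in $\mathcal B(z,2t)$, so (H1) applies.

(i) Let $\mathcal N_0=\{x\}$, and for $\ell\ge1$ let $\mathcal N_\ell$ be a maximal $\delta_\ell$-separated subset of $B$. Link each point of $B$ to a nearest point of $\mathcal N_L$, and each point of $\mathcal N_\ell$ to a nearest point of $\mathcal N_{\ell-1}$. Break ties in a fixed order.

A cell of $\mathcal P_\ell$ consists of the points with a given ancestor in $\mathcal N_\ell$. They lie within $\sum_{j\ge\ell}\delta_j\le2\delta_\ell$ of it. The two counting properties follow from the packing bound.

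(ii) Let $(z_j)$ be a maximal $\delta$-separated subset of $\mathcal B(x,2h)$, and put $\varphi_j(z)=(2-d(z,z_j)/\delta)_+$. On $\mathcal B(x,2h)$, the vector $\varphi(z)$ has Euclidean norm at least one and a bounded number of nonzero coordinates. Set $\psi=b\varphi/\|\varphi\|$ on this ball and $\psi=0$ elsewhere.

The map $w\mapsto w/\|w\|$ is $1$-Lipschitz on $\{\|w\|\ge1\}$. Each $\varphi_j$ is $1/\delta$-Lipschitz. The function $b$ is $1/h$-Lipschitz and vanishes outside the ball. The assertions follow. ∎

**Lemma A.2.** *Assume (H1)–(H2), with $n$ large and $\bar N=nh^\nu\ge1$.*

*(i) If $A\in\mathcal P_\ell$ and $I$ is a block of $\tau$ consecutive times, then $\mathbb E|J(A,I)|^2\le C(1+\tau\delta_\ell^\nu)^2$.*

*(ii) For some constant $C_1$, $\mathbb P(c\bar N\le N\le C_1\bar N)\ge1-Ce^{-c\bar N}$.*

*(iii) Let $k=n\delta^\nu$ and $\bar D=\bar N\min(1,k)$. There is a constant $k_0$ such that, if $k\ge k_0$ or (H4)(ii) holds, then $\mathbb P(D<c\bar D)\le Ce^{-c\bar D}$.*

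*Proof.* Consider a sum of $q$ adapted indicators. If their conditional means are at most $\pi$, it is stochastically smaller than a binomial $(q,\pi)$ variable. If they are at least $\pi$, it is stochastically larger. That binomial variable lies in $[q\pi/2,2q\pi]$ except with probability at most $2e^{-q\pi/8}$.

Set aside the first $p$ times, split the others into residue classes modulo $p$, and apply (H1)–(H2). This gives (i) and (ii). Since $D\ge N-K_L\ge N-C\bar N/k$, part (iii) follows when $k\ge k_0$.

Now assume (H4)(ii). Call a cell of $\mathcal P_L$ *heavy* if its measure is at least $\mu(B)/(2K_L)$, a quantity that is at least $c\delta^\nu$. The heavy cells carry at least half of $\mu(B)$. Let $H_t$ be the union of the heavy cells visited up to time $t$.

For $jp\le n/2$, call step $j$ a success if $\mu(H_{(j-1)p})\ge\mu(B)/4$, or if $X_{jp}$ lies in a heavy cell outside $H_{(j-1)p}$. The conditional probability of success is at least $\kappa\mu(B)/4$. Except with probability $Ce^{-c\bar N}$, there are at least $c\bar N$ successes, and then
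$$\mu(H_{n/2})\ge\min\{\mu(B)/4,\ c\bar N\delta^\nu\}\ge ch^\nu\min(1,k).$$
Each later visit to $H_{n/2}$ increases $D$ by one. A second binomial comparison, conditional on $\mathcal F_{n/2}$, proves (iii). ∎

**Lemma A.3.** *Under (H0) and (H3), $\mathbb E\,R(J(A,I))^2\le C\log n$ for every fixed Borel set $A\subset B$ and every $I\subset[1,n]$. Under (H4)(i), the bound is $C$.*

*Proof.* Rosenthal's inequality [20, Theorem 2.12] states that martingale differences $d_i$ satisfy
$$\mathbb E\Big(\sum_id_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E(d_i^2\mid\mathcal G_{i-1})\Big)^2+C\sum_i\mathbb Ed_i^4.$$
Let $T_q$ be the sum of the $e_i$ over the first $q$ elements of $J=J(A,I)$, or over all of them if there are fewer. The selection indicators are $\mathcal G_{i-1}$-measurable and sum to at most $q$. Hence $\mathbb ET_q^4\le Cq^2$.

On the event $q/2<|J|\le q$, we have $R(J)^2\le4T_q^4/q^2$. Summing over $q=1,2,4,\dots,n$ gives the first bound. Under (H4)(i), condition on the design and take $q=|J|$. ∎

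The last lemma is the known Gaussian strong data processing inequality; see [21] for the scalar case. We derive it from the entropy decay of the Ornstein–Uhlenbeck semigroup [22, Theorem 5.2.1 and Proposition 5.5.1]. That result states that, if $G$ is a standard Gaussian vector independent of $V$ and $0<\gamma<1$, then
$$\mathrm{KL}\big(\operatorname{law}(\sqrt\gamma\,V+\sqrt{1-\gamma}\,G)\,\|\,\mathcal N(0,\mathrm{Id})\big)\le\gamma\,\mathrm{KL}\big(\operatorname{law}(V)\,\|\,\mathcal N(0,\mathrm{Id})\big).\tag{22}$$

**Lemma A.4.** *Let $(T,V)$ be jointly Gaussian with nonsingular marginal covariances, and suppose that $\operatorname{Cov}\mathbb E(T\mid V)\preceq\gamma\operatorname{Cov}T$. If $S$ takes finitely many values and is independent of $T$ given $V$, then $\mathcal I(S;T)\le\gamma\,\mathcal I(S;V)$.*

*Proof.* Only the case $0<\gamma<1$ needs an argument. Standardize $T$ and $V$, so that $\mathbb E(T\mid V)=HV$ with $HH^\top\preceq\gamma\,\mathrm{Id}$. With new independent standard Gaussian vectors $G,G'$, put
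$$V'=\sqrt\gamma\,V+\sqrt{1-\gamma}\,G,\qquad T'=\gamma^{-1/2}HV'+(\mathrm{Id}-\gamma^{-1}HH^\top)^{1/2}G'.$$
Given $(S,V)$, both $T$ and $T'$ have law $\mathcal N(HV,\mathrm{Id}-HH^\top)$. Hence $\mathcal I(S;T)=\mathcal I(S;T')\le\mathcal I(S;V')$.

Both $V$ and $V'$ are standard Gaussian. Applying (22) conditionally on $S$ and averaging gives $\mathcal I(S;V')\le\gamma\,\mathcal I(S;V)$. ∎
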